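# Exponential Divergence between Maximum-Probability and Maximum-Likelihood Decoding of Layered Quantum Memories at Fixed Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-probability (MP) decoding judges a logical sector by its best error, while maximum-likelihood decoding (MLD) sums the whole sector. For a fixed code and vanishing noise, their failure rates can agree to leading order, or even exactly. We prove that this agreement is lost when the noise is fixed and the code grows. The result holds for geometrically local memories with independent faults of comparable probability $t$, whose distance $d$ is certified by $d$ disjoint, sufficiently wide, parallel copies of the logical observable. Examples are planar and toric codes and a bivariate bicycle family under any interior Pauli direction, and the standard surface-code memory circuit under depolarizing circuit noise. For every sufficiently small $t$ and all large $d$, MP fails at least $\exp(t^{C}d)$ times more often than MLD, even with optimal tie resolution. The same bound holds for ensembles of minimum-weight decoders with nearly uniform weights, and for the decoder that counts the degeneracy of minimum-weight errors exactly. The proof finds a positive density of faults that change the likelihood ratio of the two sectors while leaving the comparison of their ground states unchanged.

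## I. Introduction

Optimal decoding of a quantum memory compares free energies, whereas most practical decoders compare ground-state energies [1–3]. Below threshold, either rule gives a logical failure rate that falls exponentially with the distance $d$. The size of a fault-tolerant computer is set by the rate of this decay. The operational question is therefore whether ignoring entropy costs a prefactor or changes the exponent.

Zhao and Yan [4] compared the two rules for a fixed code as the noise strength $t$ tends to zero. They located the first error weight, $\lceil d/2\rceil+r$, at which MP and MLD must disagree, and called $r$ the rigidity depth. On suitable noise regions they obtained $r=0$ for the rotated planar code, $r=1$ for the toric code, and $r=2$ for a bivariate bicycle family $\mathcal H_q$. In these cases the fraction of MP failures that MLD removes scales as $t^r$. Under depolarizing noise, MP with optimal tie resolution is exactly optimal once $t$ is small enough for the given code. These results do not address large $d$ at fixed $t$, and they leave circuit noise open.

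Earlier work on that regime points in both directions. Simulations show gains from path multiplicities [5,6], coset summation [7], and ensembles of matchings [8]. Path counting gives leading low-noise failure rates [9], and Bhattacharyya and Chernoff bounds describe the cost of incorrect priors [10]. Pei proved that cooling below the Nishimori line can destroy order on a specially decorated lattice [11]. On the other hand, Fowler observed that multiplicity overturns a lightest matching at small noise only for widely separated defects. He conjectured that his correlated matching decoder approaches the optimal failure rate at fixed small noise and large distance [12].

Here we prove that ground-state decoding has a strictly smaller failure exponent than MLD at every sufficiently small fixed noise strength, for a class that we call layered memories. This class contains the three growing LDPC families of Ref. [4] and the standard surface-code memory circuit. The conclusion does not depend on the rigidity depth. It persists when the decoder is given the exact degeneracy of the ground states.

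Section II states the theorem, Sec. III explains its mechanism, and Sec. IV applies it to standard memories. Section V discusses its scope. Complete proofs are in the Supplemental Material.

## II. Layered memories and the exponential gap

We describe a memory by its detector error model [13]. There is a set $V$ of $n$ independent faults, and fault $i$ occurs with probability $p_i$. An error is a subset $E\subseteq V$, with probability $\pi(E)$. We write $+$ for symmetric difference.

Detectors and the logical observable $L$ are subsets of $V$. The syndrome $\partial E$ lists the parities of $E$ on the detectors, and the label of $E$ is its parity on $L$. A *cycle* is a set with zero syndrome. It is *even* or *odd* according to its label, and $d$ is the least size of an odd cycle. Faults with identical effects are merged and faults with no effect are deleted, so every nonempty cycle has at least three faults.

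**Definition (Layered memory).** Let $b\ge3$ be an integer. A memory is *$b$-layered at noise $t$* if the following hold.

- **(L1) Locality.** The faults lie on a discrete torus of dimension $\nu\le b$ with at most $d^b$ sites, at most $b$ to a site. Each detector has diameter at most $b$, each fault belongs to at most $b$ detectors, and $t/b\le p_i\le bt$.
- **(L2) Layers.** Each fault has a height $h(i)\in\{1,\dots,d\}$, and faults sharing a detector have heights within $b$ of each other modulo $d$. There are sets $L_k\subseteq h^{-1}(k)$ such that $L+L_1$ is a sum of detectors. For $k<d$, the set $L_k+L_{k+1}$ is a sum of detectors whose faults have heights within $b$ of $k$.

Call a minimal nonempty cycle *short* if it has at most $b$ faults. The *width* is the least size of a subset of a layer $L_k$ that meets every short cycle evenly and some cycle oddly.

Open boundaries are allowed, since a box embeds in a torus. Some width is necessary: the repetition code has width one, and there MP and MLD coincide.

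Let $[E]$ be the sector of errors with the syndrome and label of $E$, and let $[E]'$ be the sector with the same syndrome and opposite label. Write $M[E]$ for the total probability of a sector. Write $M^\circ[E]$ for the total probability of its errors with the fewest faults. For weights $w=(w_i)$, put
$$
W_w[E]=\min_{F\in[E]}\sum_{i\in F}w_i,\qquad G_w(E)=W_w[E]'-W_w[E].
$$
The *ground-state profile* is
$$
\Pi(E)=\Big(\big(G_w(E)\big)_{w\in[1-\epsilon,1+\epsilon]^V},\ \ln\frac{M^\circ[E]'}{M^\circ[E]}\Big).
$$

**Theorem 1 (Exponential divergence).** For every $b$ there are $\epsilon,t_0,\kappa_0>0$ with the following property. Fix $0<t<t_0$. Every $b$-layered memory at noise $t$ with width at least $\kappa_0$ and distance $d\ge d_0(b,t)$ satisfies
$$
P^{\mathsf D}_{\rm fail}\ \ge\ \exp\!\big(t^{9b+28}\,d\big)\,P^{\rm MLD}_{\rm fail}
\tag{1}
$$
whenever $\mathsf D$ is either

1. a minimum-weight decoder with fixed weights $w\in[1-\epsilon,1+\epsilon]^V$ and any tie rule, including the optimal one; or
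2. a possibly randomized decoder whose failure probability on $E$ is a function of $\Pi(E)$.

MP belongs to the first class for small $t$, because its weights $\ln[(1-p_i)/p_i]$ equal $\ln(1/t)+O(1)$ and may be rescaled. This is MP for the full model, with all correlations between $X$ and $Z$ errors. The second class contains votes and averages over any number of reweighted decoders, with ties settled by a fair coin. It also contains the rule that selects the larger $M^\circ$.

## III. Mechanism of the gap

MLD fails mainly on syndromes whose two sectors have comparable mass. Two typical explanations of such a syndrome differ by a nearly shortest logical string, and each contains part of that string.

Consider a long stretch of the string that belongs to one explanation, and add a fault $e$ just beyond the reach of its cheap deformations. Every lightest explanation in either sector must now contain $e$. Both ground-state energies rise equally, so the profile is unchanged. The masses respond unequally. The sector that contains the stretch can bend its string through $e$, while the other sector must create a whole loop. A correlation inequality of Ginibre [14] shows that this asymmetry has a definite sign, so higher orders cannot cancel it.

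The main difficulty is to make this argument work at order $d$ places at once. At fixed $t$ the memory contains an extensive number of background faults, and a local change could rearrange a ground state far away. We show that typical ambiguous syndromes have long stretches of both kinds at positive density. The layers then force long rearrangements to have a cost proportional to their size.

The result is a cube of $2^{\Omega(d)}$ syndromes on which the profile is constant and the likelihood ratio is strictly monotone in each coordinate. A ground-state decoder must treat the whole cube alike, which produces the exponential factor in Eq. (1).

## IV. Operational consequences for standard memories

**Corollary 2.** In each setting below there are $C,t_0>0$ such that, for $0<t<t_0$, MP with optimal tie resolution obeys
$$
\liminf_{d\to\infty}\frac1d\ln\frac{P^{\rm MP}_{\rm fail}}{P^{\rm MLD}_{\rm fail}}\ \ge\ t^{C}.
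\tag{2}
$$

- **(a)** Block failure of the rotated planar code, the square toric code, or $\mathcal H_q=[[18q^2,8,2q]]$, under Pauli noise $(p_X,p_Y,p_Z)=t(x,y,z)$ with any fixed $x,y,z>0$.
- **(b)** Failure of the stored observable in the standard planar surface-code memory circuit, under depolarizing circuit noise of strength $t$, with a number of rounds at most polynomial in $d$.

Part (b) is an instance of a criterion for general matching graphs, Proposition S10. Thus the suppression factor $\Lambda$ of MLD is strictly larger than that of MP. The limits $t\to0$ and $d\to\infty$ do not commute. Under depolarizing code-capacity noise, for example, the ratio in Eq. (2) equals one when $t$ is taken small first and diverges when $d$ is taken large first.

A positive power of $t$ is unavoidable in Eq. (1). For the toric code with bit flips, at most $n\binom{d+j}{j}4^j$ odd simple loops have length $d+j$. The union bound of Ref. [1] gives $P^{\rm MP}_{\rm fail}\le n(2\sqrt t)^d(1-8\sqrt t)^{-d-1}$. Revealing all errors outside one shortest loop gives $P^{\rm MLD}_{\rm fail}\ge e^{-o(d)}[4t(1-t)]^{d/2}$. The ratio is therefore at most $\exp[O(\sqrt t)\,d]$ for large $d$.

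## V. Discussion and outlook

A positive rigidity depth protects finitely many weight shells, but it does not protect the failure exponent of a layered memory. Exact knowledge of the ground-state degeneracy does not protect it either. Reaching the optimal exponent requires information beyond the ground-state profile.

The constants in Theorem 1 are not optimized, and they do not estimate the gain at experimental noise levels. The theorem concerns small noise and makes no statement about thresholds. It does not cover syndrome-dependent reweighting, including the two-pass decoder of Ref. [12], which can lose effective distance for a different reason [15].

Codes without a layering remain open, including general constant-rate families. There one must exclude long, almost free rearrangements of a ground state by some other means.

---

# Supplemental Material

Sections S1 and S2 describe typical ambiguous syndromes. Section S3 controls their excitations, and Sec. S4 shows that suitable faults affect the likelihood ratio but not the profile. Section S5 proves Theorem 1, and Sec. S6 proves Corollary 2.

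## S1. Definitions and typical ambiguous syndromes

Two faults are adjacent if they share a detector. Unless stated otherwise, connectedness, distances, and balls refer to this graph. Its degree is bounded, so at most $C^m$ connected sets of size $m$ contain a given fault, as in the cluster bounds of Ref. [16].

Every component of a cycle is a cycle, and a cycle with fewer than $d$ faults is even. By (L2), an even cycle meets every layer evenly and an odd cycle meets every layer oddly.

Put $\ell=b(b+4)$. The remaining parameters are chosen in the order
$$
\theta;\qquad \sigma,\ \kappa_0,\ R,\ R';\qquad \alpha,\ \epsilon;\qquad \eta;\qquad t;\qquad d .
$$
All those preceding $t$ depend only on $b$. Constants $c,C>0$ depend only on parameters already fixed, and never on $t$ or $d$. We take $t$ small and then $d$ large. Terms $o(d)$ may depend on $b$ and $t$. By (L1), $n\le bd^b$.

Write $q_i=p_i/(1-p_i)$ and $q(E)=\prod_{i\in E}q_i$. Let $M_{s,0},M_{s,1}$ be the two sector masses at syndrome $s$, and define
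$$
\varphi(E)=\ln\frac{M[E]'}{M[E]},\qquad \beta(s)=\sqrt{M_{s,0}M_{s,1}},\qquad B=\sum_s\beta(s).
$$
Then
$$
P^{\rm MLD}_{\rm fail}\le B,\qquad \sum_E\pi(E)e^{\varphi(E)/2}=2B,\qquad q_i\le\frac{M[E+i]}{M[E]}\le\frac1{q_i}.
\tag{S1}
$$

A *pair* $(E_0,E_1)$ consists of errors with a common syndrome and labels $0,1$. For a family $\mathcal A$ of pairs, let $\Omega(s;\mathcal A)$ be the sum of $\pi(E_0)\pi(E_1)$ over its members with syndrome $s$. Put $B(\mathcal A)=\sum_s\sqrt{\Omega(s;\mathcal A)}$. This quantity is subadditive in $\mathcal A$ and equals $B$ for the family of all pairs.

Call a pair *sparse* if every set $S$ with at most three components obeys
$$
|S\cap(E_0\cup E_1)|\le d+\eta|S|.
\tag{S2}
$$
Connected subsets of $E_0\cup E_1$ then have at most $(1+2\eta)d\le2d$ faults.

**Lemma S1 (Sparseness).** $B(\text{not sparse})\le e^{-d}B$.

*Proof.* Let $\Gamma$ be an odd cycle of size $d$. By Cauchy–Schwarz,
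$$
B\ge\tfrac12\sum_E\sqrt{\pi(E)\pi(E+\Gamma)}=\tfrac12\prod_{i\in\Gamma}2\sqrt{p_i(1-p_i)}\ge\tfrac12(t/b)^{d/2}.
$$
Again by Cauchy–Schwarz, $B(X\subseteq E_0,\,X'\subseteq E_1)\le(bt)^{(|X|+|X'|)/2}$. A set violating Eq. (S2) has size $m>d$. There are at most $n^3C^m$ choices of this set together with disjoint subsets $X,X'$ witnessing the violation. Hence
$$
B(\text{not sparse})\le n^3\sum_{m>d}C^m(bt)^{(d+\eta m)/2}.
$$
For small $t$ this is at most $e^{-d}B$. ∎

Call a syndrome *balanced* if $|\varphi|\le d^{2/3}$ on its errors. The next proof exchanges parts of two errors, in the manner of the switching lemma [17].

**Lemma S2 (Balance).** The sum of $\beta(s)$ over balanced syndromes is at least $e^{-o(d)}B$.

*Proof.* For a sparse pair, choose an odd component $\Gamma$ of $E_0+E_1$ by a rule depending only on $E_0+E_1$. Then $|\Gamma|\le2d$.

Put $K=\lceil d^{1/(2\nu)}\rceil$. Partition the torus into boxes with sides between $K$ and $2K$, leaving shorter directions undivided. Each box contains at most $C\sqrt d$ faults. By averaging, some translate of the partition has at most $Cd/K$ faults of $\Gamma$ adjacent to a fault in another box.

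Order the boxes of this translate, and let $Y_j$ be the part of $\Gamma$ in the first $j$ boxes. The sequence $\varphi(E_0+Y_j)$ runs from $\varphi(E_0)$ to $-\varphi(E_0)$. By Eq. (S1), its steps are at most $C\sqrt d\ln(1/t)$. For some $j$, therefore, the errors $E_0+Y_j$ and $E_1+Y_j$ have a balanced syndrome.

This map on pairs preserves $E_0+E_1$ and $\pi(E_0)\pi(E_1)$. It can be inverted given the translate, $j$, and the order of the labels, so it is at most $d^C$-to-one. It changes at most $Cd/K$ syndrome bits, and only $e^{o(d)}$ syndromes lie that close to a given one. Subadditivity of the square root gives
$$
B(\text{sparse})\le e^{o(d)}\sum_{s\ \rm balanced}\beta(s).
$$
By Lemma S1 the left side is at least $B/2$. ∎

## S2. Long stretches of both kinds

A *core* is an ordered couple $(X_0,X_1)$ for which $X_0\cup X_1$ is connected and $X_0+X_1$ is an odd cycle. Its size is $|X_0\cup X_1|$ and its syndrome is $\partial X_0$. A core *of a pair* is a core obtained by restricting the pair to a component of $E_0\cup E_1$. Every pair has one.

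For a family $\mathcal A$ of cores, let $\omega(s;\mathcal A)$ be the sum of $q(X_0)q(X_1)$ over its members with syndrome $s$. Put $B_*(\mathcal A)=\sum_s\sqrt{\omega(s;\mathcal A)}$. Let $\mathcal A_2$ be the family of all cores of size at most $2d$.

**Lemma S3 (Removal of the background).** For every family $\mathcal A$ of cores,
$$
B(\text{some core of the pair lies in }\mathcal A)\le B_*(\mathcal A).
$$
For each fixed $\zeta>0$, and for small $t$ and large $d$, also $B_*(\mathcal A_2)\le e^{\zeta d}B$.

*Proof.* Deleting a core leaves two errors with a common syndrome. Thus the relevant $\Omega(s;\cdot)$ is at most $\sum_{s'}\omega(s';\mathcal A)\,\pi(\partial E=s+s')^2$. Taking square roots termwise and summing over $s$ proves the first claim.

For the second, fix $U\subseteq V$. Write each sector mass as an average over the error outside $U$ and apply Cauchy–Schwarz. This shows that $B$ is at least the corresponding quantity for the memory with fault set $U$. Hence
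$$
B\ge2^{-1/2}\prod_{i\in U}(1-p_i)\;B_*(\text{cores inside }U).
$$
A core in $\mathcal A_2$ is traversed by a walk of length at most $4d$. Partition the torus into boxes at a constant scale $K$, and record the box visited every $K$ steps. There are at most $nC^{d/K}$ records. Each confines the core to a set $U$ of at most $CK^\nu d$ faults. Therefore
$$
B_*(\mathcal A_2)\le\sqrt2\,n\,C^{d/K}e^{CtK^\nu d}B,
$$
with $C$ independent of $K$. Choose $K$ large and then $t$ small. ∎

Divide the heights into $N_0=\lfloor d/(4\ell)\rfloor$ consecutive *windows* of length $4\ell$, ignoring the remainder. A window is *thin* for a core if the core has exactly one fault at each height within $b$ of the window. The fault at height $k$ then lies in $L_k$ and in exactly one of $X_0,X_1$. A thin window is *marked* if its first $2\ell$ faults belong to one of $X_0,X_1$ and its last $2\ell$ to the other.

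Call a pair *regular* if it is sparse and has a core with at least $\theta d/2$ marked windows. The next argument follows the idea of Kesten's pattern theorem [18].

**Lemma S4 (Positive density of marks).** There is $\theta=\theta(b)\in(0,1)$ such that the syndromes admitting no regular pair have total $\beta$-weight at most $e^{-cd}B$.

*Proof.* The parity of $X_0$ on $L_k+L_{k+1}$ is determined by the syndrome. Call $k$ a *switch* if this parity is odd. Call a window *flagged* if the only switch between two of its heights is at its middle. Being flagged depends only on the syndrome, and a thin flagged window is marked.

Put $m=\lceil\theta d\rceil$. Let $\mathcal A$ be the family of cores of size at most $(1+2\eta)d$ with fewer than $m$ flagged windows. A core of this size has at most $4\eta d$ windows that are not thin. We take $\eta$ so small that $4\eta d\le\min(N_0/2,\theta d/2)$.

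*Step 1: insert marks.* Let $J$ be a set of $m$ thin windows of a core in $\mathcal A$. In each, reassign the first half of the faults to $X_0$ and the second half to $X_1$. This preserves $X_0\cup X_1$, $X_0+X_1$, and $q(X_0)q(X_1)$. For fixed $J$ the map is at most $2^{4\ell m}$-to-one.

Write $(s,J)\to s'$ if this operation takes some core with syndrome $s$ to one with syndrome $s'$. Then
$$
\begin{aligned}
\sum_J\ \sum_{s':(s,J)\to s'}\sqrt{\omega(s';\mathcal A_2)}
&\ge2^{-2\ell m}\sum_J\sqrt{\omega(s;\mathcal A,\ J\text{ thin})}\\
&\ge2^{-2\ell m}\binom{\lceil N_0/2\rceil}{m}\sqrt{\omega(s;\mathcal A)} .
\end{aligned}
\tag{S3}
$$
The last step uses $\sqrt x\ge x/\sqrt y$ for $0\le x\le y$.

*Step 2: count preimages.* An image $s'$ has fewer than $2m$ flagged windows, and these include $J$. This leaves at most $4^m$ choices of $J$.

Let $k,k+1$ be heights in a window of $J$, occupied by faults $\gamma_k,\gamma_{k+1}$. Restrict $X_0+X_1$ to heights within $b$ of $k$, and let $S$ be the component of $\gamma_k$. Each detector in the sum for $L_k+L_{k+1}$ meets the restriction evenly and meets at most one of its components. It therefore meets $S$ evenly. It follows that $\gamma_{k+1}\in S$, so these two faults are at distance at most $2b$.

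The syndrome $s'$ violates a detector in the sum for the middle switch. Take the first such detector in a fixed order. It contains a fault of the core, which by thinness belongs to the window. All core faults in the window therefore lie within distance $8\ell b$ of this detector. Given $s'$ and $J$, there are thus at most $C^m$ possibilities for $s$.

*Step 3: conclude.* Summing Eq. (S3) over $s$ gives $B_*(\mathcal A)\le(C\theta)^mB_*(\mathcal A_2)$, where $C$ is independent of $\theta$ and $\eta$. Choose $\theta$ with $C\theta\le e^{-1}$ and $\theta\le1/(20\ell)$. Lemma S3 with $\zeta=\theta/2$ shows that the pairs with a core in $\mathcal A$ have $B(\cdot)\le e^{-\theta d/2}B$. Every nonregular pair has such a core or is not sparse, so Lemma S1 finishes the proof. ∎

## S3. Rigidity near a good mark

Fix a regular pair and a core witnessing regularity. For each height $j$, choose $\gamma_j\in(X_0+X_1)\cap L_j$. These $d$ faults form the *spine*. Each belongs to exactly one $E_a$, and we say that $a$ *owns* its height. Let $\Gamma_a$ be the part of the spine owned by $a$, and let $Z$ be the set of all other faults in $E_0\cup E_1$.

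In each marked window choose a *center* $k$ such that $1$ owns every height $j$ with $|j-k|<\ell$. Call a center *good* if both of the following hold.

- **(G1)** For every $\rho\le d$, each of the two arcs of $\rho$ consecutive heights starting at $k$ contains at least $\theta\rho/20$ centers.
- **(G2)** Every connected set $S\ni\gamma_k$ satisfies $|S\cap Z|\le\alpha|S|$.

**Lemma S5 (Good marks).** At least $\theta d/4$ centers are good.

*Proof.* The arcs violating (G1) have a subfamily with the same union that covers each height at most twice. Hence at most $\theta d/10$ centers violate (G1).

For each center violating (G2), choose a witness $S_k$. Greedily select disjoint witnesses in order of decreasing size, and let $\Sigma$ be their total size. Their union with the core is connected and contains the spine. Equation (S2) gives $\alpha\Sigma\le\eta(2d+\Sigma)$, so $\Sigma\le4\eta d/\alpha$.

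Every witness meets a selected witness $S_k$ at least as large, so its center is within $2b|S_k|$ of $k$. At most $20b\eta d/\alpha$ centers therefore violate (G2). This is below $\theta d/10$ for small $\eta$. ∎

Fix a good center $k$. Put $\sigma=\theta/100$ and
$$
c_a(g)=|g|-2|g\cap\Gamma_a|.
$$

**Lemma S6 (Cost of a deformation).** For every even cycle $g$,
$$
c_a(g)\ge\#\{i\in g:\ a\text{ does not own }h(i)\}.
\tag{S4}
$$
If $g$ is also connected and has a fault with height within $u$ of $k$, then
$$
c_a(g)\ge\sigma|g|-u-2 .
\tag{S5}
$$

*Proof.* If $\gamma_j\in g$, then $g$ has a second fault in $L_j$. Each height owned by $a$ therefore contributes a nonnegative amount to $c_a(g)$. This proves Eq. (S4).

Let $\rho$ be the largest cyclic distance from $k$ to a height of $g$. By (G1), a path in $g$ crosses at least $\theta\rho/20-u-2$ complete marked windows. Each has $2\ell\ge b$ consecutive heights not owned by $a$, and the path has a fault at one of them. Hence $c_a(g)\ge\theta\rho/20-u-2$. Also $|g|\le c_a(g)+2(2\rho+1)$. Eliminating $\rho$ gives Eq. (S5). ∎

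**The test fault.** Let $\mathcal N\subseteq L_k$ consist of $\gamma_k$ and the faults of $L_k$ that lie on a connected even cycle $g$ with $c_1(g)\le2$. By Eq. (S5), such a cycle has at most $4/\sigma$ faults. It meets the spine because $|g|\ge3$. Thus $|\mathcal N|$ is bounded by a constant, and we choose $\kappa_0$ larger than that constant.

Link two faults of $L_k$ when they lie on a common short cycle. The linked component of $\gamma_k$ meets every short cycle evenly. By thinness, it meets the cycle $X_0+X_1$ exactly once. Its size is therefore at least the width, and so at least $\kappa_0$.

A shortest chain of links leaving $\mathcal N$ gives faults $j\in\mathcal N$ and $e\in L_k\setminus\mathcal N$ on a common short cycle $g_*$. We call $e$ the *test fault* of $k$. If $j\ne\gamma_k$, let $g_j$ be a cycle witnessing $j\in\mathcal N$. Otherwise put $g_j=\varnothing$.

Choose a constant $R$ such that the ball $Q$ of radius $R$ about $\gamma_k$ contains $g_*$, $g_j$, and the ball of radius $b+3$ about $e$. Set
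$$
R'=\lceil8(bR+2)/\sigma\rceil,\qquad\alpha=\frac1{9R'},\qquad\epsilon=\frac1{4R'} .
$$

The estimates must survive changes at other test faults. Call $Y\subseteq V$ *remote* if it has distance at least $1/\alpha$ from $\gamma_k$ and $|S\cap Y|\le2+\alpha|S|$ for every connected $S$. For remote $Y$, put
$$
A_a=E_a+Y,\qquad\hat c_a(g)=|g|-2|g\cap A_a|.
$$
By (G2), every connected $S\ni\gamma_k$ obeys
$$
|S\cap(Z\cup Y)|\le4\alpha|S|.
\tag{S6}
$$
In particular $A_a\cap Q=\Gamma_a\cap Q$, and $e\notin A_a$.

An *excitation* is a connected even cycle or a disjoint union of two connected odd cycles.

**Lemma S7 (Robust excitation bound).** For every remote $Y$ and every excitation $g$ meeting $Q$,
$$
\hat c_a(g)=c_a(g)\ \text{ if }|g|\le R',\qquad\hat c_a(g)\ge\sigma|g|/2\ \text{ if }|g|>R'.
$$

*Proof.* We always have $\hat c_a(g)\ge c_a(g)-2|g\cap(Z\cup Y)|$.

Suppose $g$ is connected and even, and join it to $\gamma_k$ by a path of length at most $R$. If $|g|\le R'$, Eq. (S6) shows that $g$ avoids $Z\cup Y$. If $|g|>R'$, Eq. (S5) with $u=bR$ gives $c_a(g)\ge3\sigma|g|/4$. Equation (S6) then gives
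$$
\hat c_a(g)\ge(3\sigma/4-16\alpha)|g|\ge\sigma|g|/2.
$$

Suppose instead that $g$ is a union of two odd cycles, so $|g|\ge2d$. The marked windows give $|\Gamma_a|\le(1-\theta)d$, and hence $c_a(g)\ge\theta|g|$. Applying Eq. (S2) to the union of $g$ and the core gives $|g\cap Z|\le2\eta|g|$. Finally, $|g\cap Y|\le4+\alpha|g|$. The bound follows for small $\eta$ and large $d$. ∎

If $F\in[A_a]$, then $F+A_a$ is an even cycle. Each of its components therefore lies in an excitation $g\subseteq F+A_a$. Removing $g$ stays in the same sector, and
$$
w(F)-w(F+g)\ge\hat c_a(g)-\epsilon|g|,
\tag{S7}
$$
$$
\frac{\pi(F)}{\pi(F+g)}=z_a(g):=\frac{q(g\setminus A_a)}{q(g\cap A_a)}\le C^{|g|}t^{\hat c_a(g)}.
\tag{S8}
$$
At most $C^m$ excitations of size $m$ meet $Q$. The factor $n$ for locating a second odd cycle is absorbed because then $m\ge2d$. Lemma S7 therefore gives, for $0\le u\le b+3$,
$$
\sum_{g\text{ meets }Q,\ \hat c_a(g)\ge u}z_a(g)\le Ct^u .
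\tag{S9}
$$

## S4. A fault that only the likelihood ratio detects

**Lemma S8 (Silent but informative faults).** For every remote $Y$,
$$
\Pi(A_0+e)=\Pi(A_0),\qquad\varphi(A_0+e)-\varphi(A_0)\ge t^{b+3}.
$$

*Proof.* *Step 1: the profile is unchanged.* Let $g$ be an excitation through $e$ with $|g|\le R'$. Then $c_1(g)\ge3$ because $e\notin\mathcal N$. At least three faults of $g$ lie within distance two of $e$, at heights owned by $1$. Hence $c_0(g)\ge3$ by Eq. (S4).

Lemma S7 also bounds the longer excitations. By Eq. (S7), every $F\in[A_a]$ containing $e$ therefore satisfies
$$
w(F)\ge W_w[A_a]+\tfrac{11}4>W_w[A_a]+2w_e .
$$
The minimizers in $[A_a+e]$ are thus exactly the minimizers in $[A_a]$ with $e$ adjoined. This holds for both $a$ and every allowed $w$. Both minimum weights rise by $w_e$. Taking $w\equiv1$ shows that both masses $M^\circ$ are multiplied by $q_e$. The profile is unchanged.

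*Step 2: reduce the second claim to marginals.* Let $F_0,F_1$ be independent, with $F_a$ distributed as $\pi$ conditioned on $[A_a]$. Put $\rho_a=\Pr(e\in F_a)$. Then
$$
\frac{M[A_a+e]}{M[A_a]}=q_e+\rho_a(q_e^{-1}-q_e)\le q_e^{-1}.
$$
It suffices to prove $\rho_1-\rho_0\ge ct^{b+2}$, since the change in $\varphi$ is then at least $\ln[1+(1-q_e^2)(\rho_1-\rho_0)]$.

*Step 3: compare the marginals.* Let $U$ be the ball of radius $b+2$ about $e$. The set $A_0$ avoids $U$ and its neighbors, so no violated detector meets $U$. Let $F^{\rm out}$ be the union of the components of $F_0$ not contained in $U$. Let $U'$ consist of the faults of $U$ neither in nor adjacent to $F^{\rm out}$, and let $\mathcal C$ be the group of cycles contained in $U'$. These cycles are all even.

Condition on $F^{\rm out}$ and then on $F_1\setminus U'$. The set $F_0\cap U'$ ranges over $\mathcal C$, and $F_1\cap U'$ ranges over a coset $\mathcal C'$. Both have weights $q$, with normalizations $N_{\mathcal C}$ and $N_{\mathcal C'}$.

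Suppose $e\in U'$. Following Ginibre [14], use the sum $D$ of these two sets as a variable. Since $q(g)q(D+g)=q(D)q(g\setminus D)^2$, the conditional expectation of $1_{e\in F_1}-1_{e\in F_0}$ is
$$
\frac1{N_{\mathcal C}N_{\mathcal C'}}\sum_{D\in\mathcal C',\ e\in D}q(D)\sum_{g\in\mathcal C}(-1)^{1_{e\in g}}\,q(g\setminus D)^2 .
\tag{S10}
$$
Every inner sum is nonnegative. To see this, write each factor as
$$
q_i^{2\cdot1_{i\in g}}=\tfrac12(1+q_i^2)+\tfrac12(1-q_i^2)(-1)^{1_{i\in g}} .
$$
Expanding gives a nonnegative combination of character sums over $\mathcal C$, each equal to $0$ or $|\mathcal C|$.

Call a set *acyclic* if it contains no nonempty cycle. For acyclic $D$, the inner sum in Eq. (S10) is at least $1-Ct^2$. Also $N_{\mathcal C}\le1+Ct$. If instead $e\notin U'$, then $e\in F_0$ exactly when $e\in F^{\rm out}$. Averaging the two cases gives
$$
\rho_1-\rho_0\ge\tfrac12\Pr(e\in F_1,\ F_1\cap U\text{ acyclic})-\Pr(e\in F^{\rm out}).
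\tag{S11}
$$

*Step 4: bound the negative term.* If $e\in F^{\rm out}$, then $F_0+A_0$ contains a path of at least $b+3$ faults in $U$. The label $0$ owns none of their heights. An excitation containing this path has $\hat c_0\ge b+3$, by Eq. (S4) and Lemma S7. Equations (S8) and (S9) give $\Pr(e\in F^{\rm out})\le Ct^{b+3}$.

*Step 5: bound the positive term.* Put $I=(A_1\cap Q)+g_j$, so that $j\in I$. This set is acyclic. Otherwise a nonempty cycle $g'\subseteq I$ would give $c_1(g_j+g')\le2-3<0$, contradicting Eq. (S4).

Consider the binary vectors $\partial i$ for $i\in I\cup g_*$, together with an extra element $z$ carrying the vector $\partial I$. The sets $I\cup\{z\}$ and $g_*$ are minimal dependent sets that share $j$. We use the following standard fact [19]: if two minimal dependent sets intersect, then any two elements of their union lie in a minimal dependent subset of that union.

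Applying it to $e$ and $z$ gives an acyclic set $I_*\subseteq I\cup g_*$ with
$$
e\in I_*,\qquad\partial I_*=\partial(A_1\cap Q),\qquad|I_*|\le|A_1\cap Q|+b+2 .
$$

Every error in $[A_1]$ can be made to agree with $A_1$ on $Q$ by removing disjoint excitations that meet $Q$. Equations (S8) and (S9) therefore give
$$
\Pr(F_1\cap Q=A_1\cap Q)\ge\prod_{g\text{ meets }Q}\big(1+z_1(g)\big)^{-1}\ge c .
$$
Replacing $A_1\cap Q$ by $I_*$ preserves the sector, because $|Q|<d$. Hence $\Pr(F_1\cap Q=I_*)\ge ct^{b+2}$.

Equation (S11) now gives $\rho_1-\rho_0\ge ct^{b+2}-Ct^{b+3}$, which suffices for small $t$. ∎

## S5. Tie-safe amplification

**Lemma S9 (Monotone cube).** Let $0<\delta\le2^{-13}$. Give $\{0,1\}^N$ a product measure with marginals in $[\delta,1-\delta]$. Suppose that, in each coordinate, the increment of $f$ has a fixed sign and a modulus in $[\delta,1/\delta]$. Then
$$
\Pr\big(f\ge-\delta^3N/128\big)\le e^{-\delta^9N}\big(1+\mathbb E\,e^{f/2}\big).
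$$

*Proof.* Put $\tau=\delta^3/64$ and reveal the coordinates in order. Each martingale increment $X$ of $f$ is conditionally a centered two-point variable. Its two values differ by at least $\delta$, because the signs are fixed.

By convexity, shrinking this difference to $\delta$ does not increase $\mathbb E\,e^{X/2}$. The inequality $e^y\ge1+y+y^2/4$ for $|y|\le1$ then gives $\mathbb E\,e^{X/2}\ge1+\delta^3/32\ge e^\tau$. Hence
$$
\mathbb E\,e^{f/2}\ge\exp\big(\tfrac12\mathbb Ef+\tau N\big).
$$
If $\mathbb Ef\ge-\tau N$, the claimed upper bound exceeds one.

Otherwise apply McDiarmid's inequality [20], which for increments bounded by $1/\delta$ states $\Pr(f-\mathbb Ef\ge x)\le e^{-2\delta^2x^2/N}$. With $x=\tau N/2$, this is at most $e^{-\delta^9N}$. ∎

**Proof of Theorem 1.** Put $\delta=t^{b+3}$. Since the degree is bounded, $V$ can be partitioned into a constant number of classes, each with pairwise distances at least $4/\alpha$.

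Fix a class $\mathcal R$. Call $e\in\mathcal R$ *active* for $E$ if, for all $Y\subseteq\mathcal R\setminus\{e\}$,
$$
\Pi(E+Y+e)=\Pi(E+Y),\qquad|\varphi(E+Y+e)-\varphi(E+Y)|\ge\delta,
$$
and the sign of the last difference does not depend on $Y$.

Adding a cycle to $E$ either preserves both $\Pi$ and $\varphi$ or negates both. The active set therefore depends only on $\partial E$. It is also unchanged when a subset of $\mathcal R$ is added to $E$. Varying the active coordinates thus partitions all errors into cubes, on each of which $\Pi$ is constant.

*Step 1: many faults are active.* By Lemmas S2 and S4, the balanced syndromes admitting a regular pair have total $\beta$-weight at least $e^{-o(d)}B$. For each such syndrome, choose a regular pair. Its good centers provide at least $\theta d/4$ distinct test faults, and some class $\mathcal R$ contains a constant fraction of them.

If $e\in\mathcal R$ is the test fault of $k$, every subset of $\mathcal R\setminus\{e\}$ is remote from $\gamma_k$. Indeed, disjoint balls about the points of $\mathcal R$ give $|S\cap\mathcal R|\le1+\alpha|S|$ for connected $S$. By Lemma S8, $e$ is active.

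*Step 2: remove ties.* This step is needed only for a decoder of the first kind, when $G_w(E_0)=0$. Choose a good center and let $\gamma$ be its spine fault.

The first step of Lemma S8 applies to $\gamma$ in the sector $[E_0]$ and gives $W_w[E_0+\gamma]=W_w[E_0]+w_\gamma$. In the other sector, take a minimizer. If it omits $\gamma$, remove an excitation through $\gamma$. By Lemma S7 and Eqs. (S4) and (S7), this raises the weight by at most $1/4$. Hence
$$
W_w[E_1+\gamma]\le W_w[E_1]+\tfrac14-w_\gamma,
$$
and so $G_w(E_0+\gamma)\ne0$.

Replace the syndrome $s$ by $s+\partial\gamma$. Adding $\gamma$ keeps the sets of Step 1 remote, except at the boundedly many centers whose spine faults lie within $1/\alpha$ of $\gamma$. By Eq. (S1), the replacement changes $\beta$ by a factor at least $q_\gamma$, and changes $\varphi$ by $O(\ln(1/t))$. Each new syndrome arises at most $n+1$ times.

Choosing the class that carries the most weight, we obtain a constant $\theta'>0$, one class $\mathcal R$, and a set $\mathcal S$ of syndromes with
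$$
\sum_{s\in\mathcal S}\beta(s)\ge e^{-o(d)}B .
\tag{S12}
$$
Every $s\in\mathcal S$ has $|\varphi|\le2d^{2/3}$ and at least $\theta'd$ active faults. For a decoder of the first kind, it is also untied.

*Step 3: sum over cubes.* For a decoder of the first kind, put $\mathcal F=\{E:G_w(E)<0\}$. For one of the second kind, let $\mathcal F$ be the set of errors on which it fails with probability at least $1/2$.

In both cases $\mathcal F$ is a union of cubes, and $\pi(\mathcal F)\le2P^{\mathsf D}_{\rm fail}$. It contains at least one whole sector of each $s\in\mathcal S$. By Eq. (S12) and the bound on $|\varphi|$,
$$
\pi(E\in\mathcal F,\ \partial E\in\mathcal S)\ge e^{-o(d)}B .
$$

Apply Lemma S9 to $f=\varphi$ on each cube in $\mathcal F$ of dimension at least $\theta'd$. The conditional measure is a product measure, and Eq. (S1) supplies the upper bound on the increments. For large $d$, the event in the lemma contains every error of the cube with syndrome in $\mathcal S$. Summing over the cubes and using Eq. (S1) gives
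$$
e^{-o(d)}B\le e^{-\delta^9\theta'd}\big(2P^{\mathsf D}_{\rm fail}+2B\big).
$$
Therefore $P^{\mathsf D}_{\rm fail}\ge\exp[\theta't^{9b+27}d-o(d)]\,B$. Since $B\ge P^{\rm MLD}_{\rm fail}$, Eq. (1) follows for $t<\theta'/2$ and large $d$. ∎

## S6. Planar, toric, bicycle, and circuit-level memories

**Proof of Corollary 2(a).** For small $t$, the Pauli channel is a composition of independent $X$, $Y$, and $Z$ faults. Their probabilities solve
$$
(1-2p'_Y)(1-2p'_Z)=1-2t(y+z)
$$
and its cyclic permutations, so they equal $t(x,y,z)+O(t^2)$.

Give the fault $P$ the weight $\ln[(1-p_X-p_Y-p_Z)/p_P]/\ln(1/t)$, and give a merged fault the least weight of its members. These weights lie in $[1-\epsilon,1+\epsilon]$ for small $t$. A lightest error never uses two faults on one qubit, so weight minimization is exactly MP.

A logical operator defines the observable consisting of the faults that anticommute with it. For planar and toric codes, each standard basis operator has $d$ disjoint parallel translates. Consecutive translates differ by the checks between them. Taking the transverse coordinate as height gives (L2), and a conjugate string is an odd cycle of size $d$.

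The family $\mathcal H_q$ has a logical basis of period-three line operators [4]. The parallel translates $\Lambda_i$, $i\in\mathbb Z_{3q}$, of any one of them have disjoint supports, and $\Lambda_i\Lambda_{i+1}\Lambda_{i+2}$ is a product of nearby checks. Thus
$$
\Lambda_0,\quad\Lambda_1\Lambda_2,\quad\Lambda_3,\quad\Lambda_4\Lambda_5,\quad\dots
$$
form $2q$ layers. A transverse line of weight $2q$ anticommutes with $\Lambda_0$. Condition (L1) is immediate for all three families.

To bound the width, consider a set of faults meeting all short cycles evenly. It meets each single-qubit triple $\{X,Y,Z\}$ evenly, so it is the set of faults anticommuting with some Pauli operator of comparable weight. It also meets the cycles given by the stabilizer generators evenly, so this operator commutes with all checks. If the set meets some cycle oddly, the operator is a nontrivial logical operator. The width is therefore at least $cd$.

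Each code has at most $16$ basis observables. Block MLD performs at least as well as decoding each one optimally, and block MP fails whenever it gets one wrong. Theorem 1 gives
$$
P^{\rm MLD}_{\rm block}\le\sum_LP^{\rm MLD}_L\le e^{-t^Cd}\sum_LP^{\rm MP}_L\le16\,e^{-t^Cd}P^{\rm MP}_{\rm block}.\qquad∎
$$

For circuit noise, suppose the detectors are of two types. Call a fault an *edge* if it triggers one or two detectors of the first type and none of the second. Call it *neutral* if it triggers only detectors of the second type and does not flip the observable.

**Proposition S10 (Matching criterion).** Suppose that (L1) holds, together with the following conditions.

1. Every other fault has the effect of one edge plus one neutral fault.
2. Attaching each one-detector edge to one of two terminals gives a graph in which the observable is the parity at the first terminal, up to detectors of the first type.
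3. Every fault is within geometric distance $b$ of an edge. Edges at geometric distance $u$ are within distance $b(u+1)$ in this graph.
4. The loops of the graph are generated by loops of length at most $b$, and the terminals are joined by $\kappa$ edge-disjoint paths.

Then the memory is $b'$-layered for some $b'=b'(b)$, with width at least $\kappa$.

*Proof.* Let the level of a vertex be its graph distance from the first terminal. Let $d$ be the level of the second terminal. For $1\le k\le d$, let $L_k$ consist of the faults whose edge joins levels $k-1$ and $k$.

Then $L_1$ represents the observable, and $L_k+L_{k+1}$ is the sum of the detectors at level $k$. Every odd cycle therefore has at least $d$ faults, and a shortest path between the terminals attains this bound. Give a fault the larger endpoint level of its edge as its height, truncated at $d$. For a neutral fault, use a nearby edge. Condition 3 then gives (L2).

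Suppose a subset of a layer meets all short cycles evenly. By condition 1, it contains a composite fault exactly when it contains the corresponding edge. By condition 4, its edges meet every loop evenly, so they form a cut. If the subset meets some cycle oddly, this cut separates the terminals. It then has at least $\kappa$ edges. ∎

**Proof of Corollary 2(b).** A weak depolarizing channel is a composition of independent Pauli faults of equal probability. In the standard memory circuit, the $X$ and $Z$ parts of a fault propagate separately, and each part is itself a possible fault.

The parts of the type that can flip the stored observable form the usual matching graph [21], and the other parts are neutral. This graph is a box of the cubic lattice with bounded-range diagonal edges, with a terminal on each of two opposite faces. It satisfies conditions 2–4 with $\kappa\ge cd$. After merging, all fault probabilities are within constant factors of $t$, and the polynomial bound on the number of rounds gives (L1). Proposition S10 and Theorem 1 complete the proof. ∎
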